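# A Short Proof of the Congestion 2 Theorem for Edge-Disjoint Paths in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**— The maximum edge-disjoint path problem (MEDP) asks for the largest number of given terminal pairs that can be joined by edge-disjoint paths. Séguin-Charbonneau and Shepherd proved that, in an undirected planar graph, a constant fraction of the value of the flow relaxation can be routed integrally with congestion 2, in polynomial time. We give a short proof of their theorem that relies only on the Okamura-Seymour theorem and textbook facts. As in earlier work, terminals are first moved to a common face. The main difficulty is to do this while keeping the parity condition that the Okamura-Seymour theorem needs. We resolve it by giving each selected terminal *two* paths to the face. These *double linkages* come from a five-colouring of the faces and an elementary halving step for flows.

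**Keywords**— Edge-disjoint paths, planar graphs, integrality gap, nowhere-zero flows

## 1. Introduction

An instance of MEDP consists of an undirected graph $G=(V,E)$ with positive integer capacities $u(e)$, and a list of *demands* $s_1t_1,\dots,s_kt_k$. The two ends of a demand are its *terminals*, and each is the *sibling* of the other. We treat the $2k$ terminals as distinct objects, although several may sit at one node. A *routing* of a set of demands assigns to each a path between its terminals. It has *congestion* $\alpha$ if every edge $e$ is on at most $\alpha u(e)$ of these paths. The goal is to route as many demands as possible with congestion 1.

Writing $\mathcal P_i$ for the set of $s_it_i$-paths, the flow relaxation is

$$
\max \sum_{i=1}^k x_i\quad\text{s.t.}\quad x_i=\sum_{P\in\mathcal P_i}f(P)\le 1\ \ \forall i,\qquad \sum_{P\ni e}f(P)\le u(e)\ \ \forall e,\qquad f\ge 0. \tag{1}
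$$

Garg, Vazirani and Yannakakis [5] showed that its integrality gap can be $\Omega(\sqrt{|V|})$ in planar graphs. Their example disappears when edges may be used twice, and the work of Kleinberg and Tardos [6] drew attention to low congestion. For planar graphs, Chekuri, Khanna and Shepherd obtained a logarithmic factor with congestion 2 [1], and later a constant factor with congestion 4 [2]. Séguin-Charbonneau and Shepherd [9] lowered the congestion in the second result to 2, which is best possible. We reprove their theorem.

**Theorem 1.1.** *Let $G$ be planar. Given a solution of (1) with value $F$, one can route $\Omega(F)$ demands with congestion 2 in polynomial time. If every capacity is at least 2, one can route $\Omega(F)$ demands within the capacities, and so (1) has constant integrality gap.*

The only earlier proof we know is that of [9]; our comparisons refer to its conference version. It builds on the algorithm of [2], with its degree reduction, contours, reduction to 2-connected graphs and ring lemma. It then adds a rooted clustering derived from confluent flows, a truncation procedure, and a case analysis of odd components that decides which demands to sacrifice for parity.

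Our proof has four steps.

1. Cut $G$ into pieces in which the terminals can send flow to one face (Lemma 3.1).
2. Select whole demands that can reach the face and satisfy the cut condition, both up to a constant factor (Lemma 3.3).
3. Keep a constant fraction whose terminals each have two paths to the face, all edge-disjoint except on bridges (Theorem 2.1).
4. Select once more, by the rule used in Step 2, and apply the Okamura-Seymour theorem (Section 4).

Step 3 is the new ingredient. Two paths leave each terminal, so deleting all the paths from the doubled graph leaves even degree at every node off the face. This replaces the confluent flows and the analysis of odd components. The proof also needs no assumption on degrees or 2-connectivity.

Several ideas are borrowed. The plan of cutting along sparse cuts, moving terminals to a face and selecting demands around that face is due to [2]. Section 3 gives short proofs of variants of those steps (for moving terminals, see also [3]). From [9] we take the aim of repairing parity without using the paths to the face, and the use of a stable set in a conflict graph on the demands.

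No result of these papers is assumed. We use the Okamura-Seymour theorem (Theorem 4.1), the integral max-flow min-cut theorem, the five colour theorem and elementary planar duality.

**Conventions.** Until Section 4.4, all capacities are 1 and parallel edges are allowed. We delete loops, and we assume that siblings sit at different nodes, since otherwise their demand is routed for free. For $A\subseteq V$, let $\delta(A)$ be the set of edges with exactly one end in $A$, and let $d(A)=|\delta(A)|$. A set of nodes or terminals *splits* a demand if it contains exactly one of its two terminals.

## 2. Double Linkages

This section treats a single-sink problem that can be read on its own. Fix a nonempty set $B\subseteq V$. A *double linkage* for a set of demands consists of two paths from each of its terminals to $B$. Together, these paths may use each bridge of $G$ at most twice and each other edge at most once. Paths of length zero are allowed.

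**Theorem 2.1 (Double Linkage).** *Let $G$ be connected and planar. Let $I$ be a set of demands whose terminals have paths to $B$, one each, with total congestion at most 6. In polynomial time one can find $I'\subseteq I$ with $|I'|\ge 4^{-10}|I|$, together with either a congestion 2 routing of $I'$ or a double linkage for $I'$.*

We orient $G$ so that every cut has many arcs in each direction, and then link the terminals to $B$ once forwards and once backwards.

### 2.1. Balancing the Cuts

In a digraph, $d^+(A)$ and $d^-(A)$ count the arcs leaving and entering $A$. The next lemma is classical. It combines Tutte's duality between colourings and flows [11] with Jaeger's observation that nowhere-zero flows balance cuts (see [4]).

**Lemma 2.1.** *In a connected planar graph, one can replace each bridge by two opposite arcs and orient the other edges so that $d^+(A),\,d^-(A)\ge d(A)/5$ for all $A$.*

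*Proof:* Colour the faces with $1,\dots,5$ so that the two faces at each non-bridge edge differ. Orient each such edge with the larger colour on its left, and give it the difference of the two colours as its flow. Give both arcs of a bridge flow 1. The differences around a node telescope, so this is a circulation with values in $[1,4]$. Hence $d^-(A)\le4d^+(A)$ and $d^+(A)\le 4d^-(A)$. The claim follows because $d^+(A)+d^-(A)\ge d(A)$. ∎

### 2.2. Halving the Congestion

Call a set of demands *$c$-linked* in a digraph $D$ if its terminals have directed paths to $B$, one each, that together use every arc at most $c$ times. By max-flow min-cut, this holds exactly when every $A\subseteq V\setminus B$ contains at most $c\,d^+(A)$ of these terminals.

The following argument adapts the familiar rounding of a flow along its odd arcs (cf. [10]; see [7] for a related result on gammoids).

**Lemma 2.2.** *Let $c\ge1$ be an integer and let $I$ be $2c$-linked in $D$. One can find at least $|I|/4$ demands of $I$ that either are $c$-linked in $D$, or are routed on edge-disjoint paths in the undirected multigraph underlying $D$.*

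*Proof:* Let $g(a)$ be the number of paths that use arc $a$, and call $a$ *odd* if $g(a)$ is odd. At a node $v\notin B$, the net outflow of $g$ equals the number of terminals of $I$ at $v$. So these terminals and the odd arcs at $v$ are even in total. Pair them off arbitrarily.

Following the pairings, and ignoring directions, partitions the odd arcs into trails. Each trail is closed, or has two ends that are terminals or nodes of $B$. Every terminal outside $B$ is an end of exactly one trail, possibly of length zero. Terminals in $B$ take no part, since they are already at $B$.

If at least $|I|/4$ trails join siblings, we have the second outcome. Otherwise discard the demands joined in this way. Say that two remaining demands *conflict* if a trail joins a terminal of one to a terminal of the other. Each demand has at most two conflicts, so we can greedily choose a conflict-free set $I'$ with $|I'|\ge\frac13\cdot\frac34|I|$.

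Each trail now has at most one end that is a terminal of $I'$. Traverse the trail starting from that end if there is one, and in either direction otherwise. Define

$$
g'(a)=\begin{cases}(g(a)+1)/2&\text{if $a$ is traversed forwards,}\\ (g(a)-1)/2&\text{if $a$ is traversed backwards,}\\ g(a)/2&\text{if $g(a)$ is even.}\end{cases}
$$

Then $g'$ is integral and $0\le g'\le c$. Suppose that $p$ terminals at a node $v\notin B$ start a trail and $p'$ finish one. The net outflow of $g'$ at $v$ is $\frac12\big((p+p')+(p-p')\big)=p$. Every terminal of $I'$ outside $B$ starts a trail, so a path decomposition of $g'$ shows that $I'$ is $c$-linked. ∎

### 2.3. Analysis

*Proof of Theorem 2.1:* Let $D$ be the digraph of Lemma 2.1. A set $A\subseteq V\setminus B$ contains at most $6d(A)\le30\min\{d^+(A),d^-(A)\}$ terminals of $I$. Hence $I$, and every subset of it, is 32-linked both in $D$ and in the reverse of $D$.

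Apply Lemma 2.2 five times in $D$, and then five times in its reverse. If the second outcome ever occurs, we stop. It gives a congestion 2 routing in $G$, because each edge of $G$ yields at most two arcs.

Otherwise we reach a set $I'$ with $|I'|\ge4^{-10}|I|$ that is 1-linked in both digraphs. If $A\subseteq V\setminus B$ contains $p$ terminals of $I'$, then $p\le d^+(A)$ and $p\le d^-(A)$, so

$$2p\le d^+(A)+d^-(A).$$

The right side is the size of the cut at $A$ in $G$ with its bridges doubled. Max-flow min-cut in that graph, with supply 2 at each terminal, gives the double linkage. ∎

## 3. The Selection Algorithm for MEDP

### 3.1. Overview

Given a solution of (1), let demand $i$ and each of its terminals have *weight* $x_i$. Let $w(A)$ be the total weight of the terminals in $A$. Since the flow is feasible,

$$\text{the demands split by $A$ have total weight at most } d(A). \tag{2}$$

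A *rooted instance* consists of a connected plane graph, a nonzero solution of (1), and a *root face* whose node set $B$ satisfies

$$w(A)\le 2d(A)\qquad\text{for all }A\subseteq V\setminus B. \tag{3}$$

We first reduce to rooted instances. We then give a rule for selecting demands, and use it to prepare the input for Theorem 2.1.

### 3.2. Reducing to Rooted Instances

**Lemma 3.1.** *Given a solution of value $F$ in a planar graph, one can find node-disjoint subgraphs, each forming a rooted instance with the flow paths it contains, whose values sum to at least $F/3$.*

*Proof:* We treat components separately, so let $G$ be connected with $F>0$. Call $S\subseteq V$ *heavy* if $w(S)>2d(S)$. We maintain a heavy set $S$ and a nonempty set $B_0\subseteq S$ such that:

- $G[S]$ is connected and has $B_0$ on one face;
- $B_0$ contains every node of $S$ that has a neighbour outside $S$;
- $B_0\cup(V\setminus S)$ induces a connected subgraph.

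Initially $S=V$ and $B_0$ is any single node.

One minimum cut computation finds a heavy $A\subseteq S\setminus B_0$, if there is one. We may take $G[A]$ to be connected, because $w$ and $d$ are additive over its components. Let $R$ be the node set of the component of $G-A$ that contains $B_0\cup(V\setminus S)$. Replace $S$ by the strictly smaller set $V\setminus R$, and replace $B_0$ by the neighbours of $R$ in this set.

The new $S$ is heavy, since $A\subseteq S$ and $\delta(S)\subseteq\delta(A)$. It is connected, since every component of $G-A$ has a neighbour in $A$. The connected set $R$ lies in a single face of $G[S]$, and the new $B_0$ is on that face. The other two conditions are immediate.

Eventually $S\setminus B_0$ has no heavy subset. Subsets of $S\setminus B_0$ have the same cuts in $G[S]$ as in $G$. So $G[S]$ satisfies (3), with a face containing $B_0$ as root.

Let $F_S$ be the flow on paths inside $S$. Any other flow path has at least as many edges in $\delta(S)$ as it has ends in $S$. Therefore
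$$2d(S)<w(S)\le 2F_S+d(S),$$
and so $d(S)<2F_S$. Deleting $S$ destroys at most $F_S+d(S)\le3F_S$ flow. We output $G[S]$ and repeat on $G-S$ with the flow paths that remain. ∎

### 3.3. Selecting Demands on a Line

Suppose the demands have weights in $[0,1]$ with total $F$, and their terminals are arranged on a line. To *cut the line into blocks*, scan it from the left and close the current block as soon as its weight reaches 16. Every block then weighs at most 17, and all but the last weigh at least 16. The terminals weigh $2F$ in total, so there are at most $F/8+1$ blocks.

The next lemma takes the place of the ring lemma of [2]. We use it twice.

**Lemma 3.2.** *Let demands have weights in $[0,1]$ with total $F$. Let their terminals be linearly ordered and partitioned into at most $F/8+1$ intervals, called blocks, each of weight at most 17. One can find a set $I$ of at least $(F-8)/68$ demands such that:*

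*(i) no block meets two demands of $I$;*

*(ii) for every interval $J$, the number of demands of $I$ split by $J$ is at most 2 plus the total weight of all demands split by $J$.*

*Proof:* In each block, list the terminals by the positions of their siblings. Take the shortest prefix and the shortest suffix of this list that have weight at least 1, and *mark* their demands. If the block weighs less than 1, mark all its demands. Each block marks weight at most 4, so the unmarked demands weigh at least $F/2-4$.

Let $I$ be a maximal set of unmarked demands satisfying (i). Every unmarked demand meets one of the at most $2|I|$ blocks met by $I$. Thus $34|I|\ge F/2-4$, which is the size bound.

For (ii), take a demand of $I$ split by $J$, and let $v$ be its terminal in $J$. At most two blocks lie partly in $J$, and by (i) they account for at most two such demands. So suppose the block of $v$ lies inside $J$.

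Say the sibling of $v$ is to the right of $J$. As the demand is unmarked, $v$ precedes the marked suffix of its block. Hence all terminals of that suffix have siblings to the right of $J$, and their demands are split by $J$. Charge $v$ to this suffix, which has weight at least 1. If the sibling is to the left, use the prefix instead.

By (i), no block is charged twice. A split demand has only one terminal in $J$, so the total weight charged is at most the weight of the split demands. ∎

### 3.4. From Fractional to Whole Demands

A *bond* is a cut $\delta(A)$ whose two sides are nonempty and connected. In a rooted instance, order $B$ by first appearance on the closed walk around the root face. We always write a bond as $\delta(A)$ with the walk starting outside $A$. A bond is a cycle of the planar dual, so the walk crosses it at most twice. Consequently,

$$A\cap B\text{ is an interval of $B$ (possibly empty) for every bond }\delta(A). \tag{4}$$

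**Lemma 3.3.** *In a rooted instance of value $F$, one can find a set $I$ of at least $(F-8)/68$ demands such that:*

*(i) the terminals of $I$ have paths to $B$, one each, with total congestion at most 6;*

*(ii) for every bond $\delta(A)$, the set $A$ splits at most $57d(A)$ demands of $I$.*

*Proof:* Take a closed walk that starts in $B$ and traverses each edge of a spanning tree twice. Order the terminals by their first visits, and cut this line into blocks $1,\dots,q$. Divide the walk into consecutive subwalks $T_1,\dots,T_q$ so that $T_j$ visits all terminals of block $j$. The last subwalk ends in $B$.

By (3) and max-flow min-cut, all terminals can simultaneously send half their weight to $B$. Each block $j<q$ sends more than one unit in this flow. Give each such block a new source of supply 1, with arcs to its terminals. Flow integrality then yields edge-disjoint paths to $B$, one from each block $j<q$. Add the path of block $j$ to $T_j$. Now each $T_j$ is a connected subgraph containing a node $b_j\in B$, and each edge lies in at most three of the $T_j$.

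Rearrange the blocks on the line in the order of the nodes $b_j$, breaking ties arbitrarily. Let $I$ be given by Lemma 3.2. Block $j$ contains at most two terminals of $I$, and they can reach $b_j$ inside $T_j$. This proves (i).

For (ii), let $J$ be the union of the blocks with $b_j\in A$. It is an interval by (4). Call block $j$ *broken* if $T_j$ has an edge in $\delta(A)$. At most $3d(A)$ blocks are broken. A terminal of an unbroken block is in $A$ exactly when it is in $J$. So a demand that meets no broken block is split by $A$ exactly when it is split by $J$.

By (2), the demands split by $J$ therefore weigh at most $d(A)+17\cdot3d(A)=52d(A)$. Hence $J$ splits at most $2+52d(A)$ demands of $I$. At most $3d(A)$ demands of $I$ meet broken blocks, so $A$ splits at most $2+55d(A)\le57d(A)$ demands of $I$. ∎

## 4. A Congestion 2 Routing for MEDP

### 4.1. Overview

The final paths come from the following theorem. For a list $H$ of node pairs, let $h(A)$ be the number of pairs with exactly one end in $A$.

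**Theorem 4.1 (Okamura and Seymour [8]).** *Let $G$ be a plane graph with nonnegative integer capacities $c$, and let $H$ be a list of pairs of nodes, all on one face. Suppose that for every $A\subseteq V$ the number $c(\delta(A))-h(A)$ is even and nonnegative. Then the pairs of $H$ can be joined by paths that use each edge $e$ at most $c(e)$ times.*

The paths can be found in polynomial time (see also [12]). It suffices to check evenness on single nodes, since the parity for $A$ is the sum of the parities for its nodes. In a connected graph it suffices to check nonnegativity on bonds. Indeed, every cut is a disjoint union of bonds, and a pair separated by the cut is separated by one of them.

Fix a rooted instance. Take $I$ from Lemma 3.3, and then $I'$ from Theorem 2.1. If that theorem routes $I'$, there is nothing left to do. So assume it gives a double linkage.

Stop each path of the linkage at its first node in $B$. Then no path uses an edge of the root face. For each terminal $v$ of $I'$, call one of its two paths its *stub*, and let $m(v)\in B$ be the end of the stub. The other path serves only to preserve parity.

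### 4.2. The Second Selection

Order the terminals of $I'$ by the nodes $m(v)$, breaking ties arbitrarily. Give each demand of $I'$ weight $1/60$, cut the line into blocks, and apply Lemma 3.2. This gives $I''\subseteq I'$ with

$$|I''|\ge\frac{|I'|/60-8}{68}. \tag{5}$$

Let $H$ list the pairs $m(s)m(t)$ for $st\in I''$.

Consider a bond $\delta(A)$. By (4), the terminals $v$ with $m(v)\in A$ form an interval $J$. If $J$ splits a demand of $I'$, then either $A$ splits that demand, or one of its stubs uses an edge of $\delta(A)$. So $J$ splits at most $57d(A)+2d(A)$ demands of $I'$. Lemma 3.2(ii) gives $h(A)\le2+\frac{59}{60}d(A)<d(A)+2$. As $h(A)$ is an integer,

$$h(A)\le d(A)+1\qquad\text{for every bond }\delta(A). \tag{6}$$

Parity will absorb the extra 1.

### 4.3. Sharing the Capacity

Let $z(e)$ count the linkage paths through $e$, taking both paths of every terminal of $I''$. Let $T$ be the set of nodes $v$ at which $z(\delta(v))+h(\{v\})$ is odd. These are the odd-degree nodes of a multigraph, so $|T|$ is even. Moreover $T\subseteq B$, because two paths start at each terminal, while all paths end in $B$ and all pairs of $H$ lie in $B$.

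The boundary of the root face is connected, so it contains an edge set $Y$ whose odd-degree nodes are exactly $T$. To find $Y$, pair up the nodes of $T$, join each pair along the boundary, and take the symmetric difference of these paths. Define

$$c(e)=\begin{cases}1&\text{if }e\in Y,\\ 2-z(e)&\text{otherwise.}\end{cases}$$

Since $z=0$ on $Y$, we have $c\ge0$ and $c+z\le2$. By the choice of $Y$, the number $c(\delta(A))-h(A)$ is even for single nodes, and hence for all $A$.

Now let $\delta(A)$ be a bond. If it contains an edge with $c(e)=0$, then $z(e)=2$, so $e$ is a bridge that is not on the root face. In that case the bond is $\{e\}$, all of $B$ lies on one side, and $h(A)=0$. Otherwise every edge of the bond has $c(e)\ge1$, and (6) gives

$$c(\delta(A))-h(A)\ge d(A)-h(A)\ge-1.$$

The left side is even, so it is nonnegative.

Theorem 4.1 therefore routes $H$ within the capacities $c$. For each $st\in I''$, extend the path from $m(s)$ to $m(t)$ by the stubs of $s$ and $t$, and shorten the resulting walk to a path. Each edge is used at most $c(e)+z(e)\le2$ times. Thus $I''$ is routed with congestion 2.

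### 4.4. The Overall Routing

*Proof of Theorem 1.1:* First take a rooted instance of value $F$, and let $r$ be the number of demands routed above. If $r=0$, route any one demand that carries flow, so that $r\ge1$. Whether we routed $I'$ or $I''$, (5) gives $|I'|\le60(68r+8)\le4560r$. Therefore

$$F\le68|I|+8\le68\cdot4^{10}\cdot4560\,r+8<10^{12}r/3.$$

By Lemma 3.1, a solution of value $F$ in any planar graph with unit capacities yields a congestion 2 routing of at least $10^{-12}F$ demands. The algorithm consists of polynomially many flow computations, greedy scans, five-colourings and calls to Theorem 4.1, so it runs in polynomial time.

Now allow general capacities. No edge carries more than $k$ units of flow in (1). For the first statement, replace each edge $e$ by $\min\{u(e),k\}$ parallel unit edges and spread its flow over them.

For the second statement, use $\min\{\lfloor u(e)/2\rfloor,k\}$ parallel edges instead. When $u(e)\ge2$ we have $\lfloor u(e)/2\rfloor\ge u(e)/3$, so one third of the given flow is feasible in the new graph. A congestion 2 routing there uses each original edge $e$ at most $u(e)$ times. ∎

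## 5. Conclusions

We chose the constants for brevity, and the resulting bound is very large. Much of the loss comes from the ten halving steps, so a more direct construction of double linkages would improve it. The argument does not cover demands with profits, because Lemma 3.1 charges lost flow to retained flow by amount alone. It would also be interesting to know whether double linkages help with the conjecture of [3] that congestion 2 gives a constant gap in every proper minor-closed class.
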